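# On Near-Optimal $\ell_p$-norm Robustness of Tree Ensembles of Nearly Logarithmic Depth ($1\le p<\infty$)

Claude

*Autonomous unpublished manuscript*

## Abstract

A split in a decision tree reads one feature, while an $\ell_p$ perturbation with $p<\infty$ shares one budget among all features. This suggests that $\ell_p$-robust tree ensembles must become deep in high dimension. We prove that they need not. Fix $p\in\{0\}\cup[1,\infty)$ and let $0<\eta\le1$. Any $n$ examples in $\mathbb R^d$ whose two classes are at distance at least $(2+\eta)\epsilon$ can be classified robustly at radius $\epsilon$ by a sum of trees of depth $O(\log n\,(\log\log n+\eta^{-1/2}))$. The bound depends neither on the dimension nor on the diameter of the data. For fixed $\eta$ it is optimal up to the factor $\log\log n$, since depth $\lfloor\log_2n\rfloor$ can be necessary even without perturbations. The ensembles have real leaf values and, for fixed $\eta$, quasi-polynomial size. For fixed $1\le p<\infty$ and $\eta$, we also give a randomized quasi-polynomial training algorithm for arbitrary two-class data. Its robust training error at radius $\epsilon$ is at most that of the best classifier of any kind at radius $(1+\eta)\epsilon$.

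## 1. Introduction

Tree ensembles trained in the usual way can be fooled by very small $\ell_1$ and $\ell_2$ perturbations (Kantchelian et al., 2016). Andriushchenko & Hein (2019) gave a certified defense for the $\ell_\infty$ norm, whose balls are boxes, like the leaves of a tree. Wang et al. (2020) extended verification and certified training to finite $p$. They identified the coupling between features as the main obstacle. In their experiments, certified trees even did worse than certified stumps: on Fashion-MNIST shoes at $\ell_1$ radius $0.5$, the verified errors are 65% and 32%.

This leaves a basic question. Is the difficulty caused by the training method, or are shallow trees unable to express $\ell_p$-robust classifiers? There is a reason to suspect the latter. On features in $[0,1]$, an attacker with $\epsilon^p\ge k$ can send an example to any leaf of any one tree of depth $k$.

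We show that depth is almost no obstacle. Our contributions are the following.

- For fixed $p\in\{0\}\cup[1,\infty)$ and any radius that is a fixed factor below half the distance between the classes, depth $O(\log n\log\log n)$ suffices (Theorem 1). The worst-case depth without robustness is $\lfloor\log_2n\rfloor$. In contrast, the tree-wise bound used for training by Wang et al. can need depth $\Omega(d)$ to certify two examples (Proposition 1).
- For fixed $1\le p<\infty$ and a fixed relative loss in radius, ensembles of this depth match the robust training error of every classifier, and can be found in randomized quasi-polynomial time (Theorem 2).

**Table 1.** Worst-case depth needed to fit $n$ examples whose classes are $(2+\eta)\epsilon$ apart, for fixed $p$ and $\eta$. Bold entries are proved here.

| Requirement | Lower bound | Upper bound |
|---|---|---|
| No perturbation | $\lfloor\log_2n\rfloor$ | $\lfloor\log_2n\rfloor$ (Sec. 2) |
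| $\ell_0$, binary features | $\lfloor\log_2n\rfloor$ | $O(\log n+\epsilon)$ (Sec. 2) |
| $\ell_p$, $p\in\{0\}\cup[1,\infty)$, real features | $\lfloor\log_2n\rfloor$ | **$O(\log n\log\log n)$ (Thm. 1)** |
| $\ell_p$, $1\le p<\infty$, certified tree-wise | **$\Omega(d)$, even for $n=2$ (Prop. 1)** | – |

Section 2 gives definitions and earlier work. Section 3 proves the depth bounds from two lemmas, whose proofs are in the appendices. Section 4 gives the training algorithm.

## 2. Background and Related Work

**Background.** A split is an indicator $\mathbf 1[x_j\ge\theta]$. An ensemble is a finite sum $F=\sum_tf_t$ of trees with real leaf values, and its depth is the largest depth of its trees. Ensembles of depth at most $k$ are exactly the polynomials of degree at most $k$ in splits: a leaf indicator is such a polynomial, and a monomial is a tree. In particular, depths add when ensembles are multiplied.

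**Definition 1.** A function $F:\mathbb R^d\to\mathbb R$ is *$\epsilon$-robust* at $(x,y)\in\mathbb R^d\times\{-1,1\}$ if $yF(x')>0$ whenever $\|x'-x\|_p\le\epsilon$.

For $p\ge1$, no function is $\epsilon$-robust at two oppositely labeled points at distance at most $2\epsilon$.

**Robust trees.** Horváth et al. (2022) improved $\ell_p$ certificates for stump ensembles by smoothing, and Calzavara et al. (2023) designed ensembles that are easy to verify. Moshkovitz et al. (2021) studied single trees on $\ell_\infty$-separated data, with depth linear in $d$. Random threshold trees approximate nearest-center assignment (Gamlath et al., 2021; Makarychev & Shan, 2021), but they lose a factor that grows with the number of centers and can have linear depth. For single trees, depth cannot in general be reduced (Deng et al., 2023). Egosi et al. (2025) study the analogous question for the width of ReLU networks.

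**Low-degree representations.** Every function on a subset of the Boolean cube is a polynomial of degree at most the VC dimension of that subset. This is due to Frankl and Pach, Gurvits, and Smolensky; see Moran & Rashtchian (2016, Theorem 2.2). It gives the first two upper bounds in Table 1, but it cannot go below the radius, since a Hamming ball of integer radius $\epsilon\le d$ shatters $\epsilon$ features. The robust polynomials of Sherstov (2013) need the noise to be small in every input. Chebyshev constructions, as in Klivans & Servedio (2008), have degree polynomial in the ratio of diameter to margin. We know of no earlier bound that is polylogarithmic in $n$ and free of the dimension, radius and diameter.

**Ideas that we use.** Giving each point a short test and a priority is the partial identification method of Wigderson & Yehudayoff (2016). It was developed for random noise of known distribution, whereas our perturbations are adversarial. We also use multiplicative weights and the union bound from sample compression (Littlestone & Warmuth, 1994; 1986), Chebyshev amplification, and the sampling of intervals by the $p$-th power of their length (Gamlath et al., 2021).

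## 3. $\ell_p$-norm Robustness of Shallow Tree Ensembles

**Summary of our results.** The main result is the following. Throughout, constants depend only on $p$.

**Theorem 1.** *Let $p\in\{0\}\cup[1,\infty)$, $\epsilon>0$, $0<\eta\le1$ and $n\ge3$. Let $(x^1,y_1),\dots,(x^n,y_n)\in\mathbb R^d\times\{-1,1\}$ satisfy $\|x^i-x^l\|_p\ge(2+\eta)\epsilon$ whenever $y_i\ne y_l$. Then some ensemble of depth at most*
$$k=O\big(\log n\,(\log\log n+\eta^{-1/2})\big),$$
*with $(nd/\eta)^{O(k)}$ leaves in total, is $\epsilon$-robust at every example.*

The proof starts from a kernel classifier that is robust but deep. We approximate each kernel by a shallow ensemble, whose error is large only at points that a given prior describes poorly (Section 3.3). We then multiply each kernel by a shallow priority function. Wherever the approximation error is large, the priority of the correct example outweighs it (Section 3.4).

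### 3.1 Lower bounds

Wang et al. (2020) train boosted trees with the tree-wise bound $\sum_t\min_{\|\delta\|_p\le\epsilon}yf_t(x+\delta)$.

**Proposition 1.** *(a) For $p\in\{0\}\cup[1,\infty)$, there are datasets of at most $n$ examples, with classes arbitrarily far apart, that no ensemble of depth below $\lfloor\log_2n\rfloor$ classifies correctly.*

*(b) Let $1\le p<\infty$, $x^+=(0,\dots,0)$ and $x^-=(1,\dots,1)$. If $F(x^-)<0$ and the tree-wise bound at $(x^+,1)$ is positive, then $F$ has depth greater than $\epsilon^p$. At separation $(2+\eta)\epsilon$, this is $d/(2+\eta)^p$.*

*Proof.* Part (a) is the parity argument of Minsky & Papert (1969). Label all strings of $\lfloor\log_2n\rfloor$ bits by parity, and copy each bit into many features. A leaf of smaller depth ignores some bit, so $\sum_iy_iF(x^i)=0$.

For (b), suppose the depth is at most $\epsilon^p$. For each tree, change $x^+$ to agree with $x^-$ on the features along the path of $x^-$. This costs at most $\epsilon$, so the tree-wise bound is at most $\sum_tf_t(x^-)<0$. ∎

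### 3.2 Reduction to a bounded box

The case $p=0$ reduces to $p=1$. Partition each feature axis into intervals $[a,b)$, possibly unbounded, that each contain exactly one training value. Replace the feature by the indicators of these intervals. The $\ell_1$ distance between two images is at most twice the original $\ell_0$ distance, with equality for training examples. A split on a new feature has degree at most one in the original splits.

So let $p\ge1$ and scale to $\epsilon=1$. By repeating examples, assume that $n$ exceeds a sufficiently large constant.

For each oppositely labeled pair, choose a piece of length $2+\eta$ of the segment joining it. Let $I_j$ be the union of the projections of these pieces on feature $j$, and let $W_j$ be its length. Replace $x_j$ by the length of $I_j\cap(-\infty,x_j]$. This map increases no distance and keeps the classes $2+\eta$ apart. It is continuous and nondecreasing in each feature, so splits pull back to splits or constants. We may therefore work on
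$$Q=\prod_j[0,W_j],\qquad \Big(\sum_jW_j^p\Big)^{1/p}\le W:=3n^2 .$$
Features with $W_j=0$ are ignored.

We fix the parameters
$$L=\frac{\ln n}{\eta},\qquad \kappa=\frac{\eta}{2dL^2},\qquad c=960p,\qquad M=\lceil5120p\rceil,$$
and the scales $D_0=16p^2$, $D_{s+1}=D_s^{40}$. Let $S$ be the least index with $D_S\ge W$. Then $S=O(\log\log n)$ and $\prod_{s'\le s}D_{s'}\le D_s^2$. Hence
$$A:=\prod_{s=0}^SD_s=n^{O(1)}.$$

### 3.3 Approximating a single kernel

Fix $z\in Q$. Its *literals* are the tests $\mathbf 1[x_j\ge z_j+\tau]$ and $\mathbf 1[x_j<z_j-\tau]$, where $\tau=(u\kappa)^{1/p}\le W_j$ and $u$ is a positive integer. Let $\psi_z(x)$ be $\kappa$ times the number of literals true at $x$. Since $d\kappa\le\eta/2$,
$$\|x-z\|_p^p-\eta/2\le\psi_z(x)\le\|x-z\|_p^p\qquad(x\in Q).\tag{1}$$

**Definition 2.** A finitely supported distribution $\pi$ on $\mathbb R^d$ *locates $x$ at scale $D$ with cost $B\ge0$* if there is $\rho\in[0,\infty)^d$ with $\|\rho\|_p\le D$ such that, for every set $I$ of at most $L^2$ features,
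$$\Pr_{a\sim\pi}\big[\,|a_j-x_j|\le\rho_j\text{ for all }j\in I\,\big]\ge e^{-B}.$$

**Lemma 1.** *Fix $z\in Q$, finitely supported distributions $\pi_0,\dots,\pi_S$, reals $0\le m\le\lambda$, and an integer $T\ge1$ with $(M+1)T\le L^2$. There is an ensemble $P$ of depth at most $(M+1)T$ with the following property. If $x\in Q$ and each $\pi_s$ locates $x$ at scale $D_s$ with cost $B_s$, then*
$$\big|P(x)-e^{-m\psi_z(x)}\big|\le\Big(\frac{C_1\lambda}{T}\Big)^TA^{c\ln(S+1)}\prod_{s=0}^SD_s^{cB_s},$$
*where $C_1$ is a constant.*

The proof is in Appendix A. The uniform distribution on the examples locates every perturbed example with cost $\ln n$. This would lead to depth of order $\log^2n$. The next lemma avoids paying that cost at the large scales.

### 3.4 Priorities

**Lemma 2.** *There are a constant $C_2\ge1$, random nonnegative ensembles $V_1,\dots,V_n$ of depth $O(\ln n\ln L)$, and random distributions $\pi_{l,s}$, all on one probability space, with the following property. Let $x\in Q$ and $\|x-x^i\|_p\le1$. Then there are random costs $B_{l,s}$ such that $\pi_{l,s}$ locates $x$ at scale $D_s$ with cost $B_{l,s}$, and for every $l$,*
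$$\mathbb E\,V_l(x)\le n^{C_2}\,\mathbb E\,V_i(x),\qquad \mathbb E\Big[V_l(x)\prod_{s=0}^SD_s^{cB_{l,s}}\Big]\le n^{C_2\ln L}\,\mathbb E\,V_i(x).\tag{2}$$
*Moreover, $\mathbb E\,V_i(x)\ge e^{-O(L^3)}$, and $V_l\le e^{O(L^3)}$ on $Q$.*

The proof is in Appendix B.

### 3.5 The robust ensemble

*Proof of Theorem 1.* Let $\lambda=\lceil\eta^{-1/2}\log_2(4n^{C_2+1})\rceil$, and let $\mathrm{Ch}_\lambda$ be the Chebyshev polynomial of degree $\lambda$. Define
$$\Phi_l(x)=\mathrm{Ch}_\lambda\big(e^{1+\eta/2-\psi_{x^l}(x)}\big).$$
Recall that $|\mathrm{Ch}_\lambda|\le1$ on $[0,1]$, and that $\mathrm{Ch}_\lambda(t)\ge\frac12(t+\sqrt{t^2-1})^\lambda$ for $t\ge1$.

Let $x\in Q$ and $\|x-x^i\|_p\le1$. By (1), $\psi_{x^i}(x)\le1$, while $\psi_{x^l}(x)\ge1+\eta/2$ if $y_l\neq y_i$. Hence
$$\Phi_i(x)\ge\tfrac12(1+\sqrt\eta)^\lambda\ge2n^{C_2+1},\qquad y_iy_l\Phi_l(x)\ge-1\ \text{ for all }l.\tag{3}$$

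The absolute values of the coefficients of $\mathrm{Ch}_\lambda$ sum to at most $3^\lambda$. Thus $\Phi_l=\sum_{m=0}^\lambda a_me^{-m\psi_{x^l}}$ with $\sum_m|a_m|\le e^{3\lambda}$. Replace each exponential by its approximation from Lemma 1, using the distributions $\pi_{l,s}$ from Lemma 2, and call the result $P_l$. Choose $T=O(\lambda+\ln n\ln L)$ so that
$$e^{3\lambda}\,(C_1\lambda/T)^T\,A^{c\ln(S+1)}\,n^{C_2\ln L}\le1/n.$$
Since $T=O(L\ln L)$ and $n$ is large, $(M+1)T\le L^2$. The two lemmas now give
$$\mathbb E\big[V_l(x)\,|P_l(x)-\Phi_l(x)|\big]\le\mathbb E\,V_i(x)/n.\tag{4}$$

Our ensemble is
$$F=\mathbb E\sum_{l=1}^ny_lV_lP_l .$$
By (2), (3) and (4),
$$y_iF(x)\ge\big(2n^{C_2+1}-n^{C_2+1}-1\big)\,\mathbb E\,V_i(x)\ge\mathbb E\,V_i(x)>0.\tag{5}$$

Both appendices use splits from one fixed set of size $(nd/\eta)^{O(1)}$. So $F$ is a polynomial in these splits, of degree $O(\lambda+\ln n\ln L)$. Since $\ln L=\ln\ln n+O(\eta^{-1/2})$, this is the stated depth. Using one tree per monomial gives the size bound. ∎

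For $p\ge1$, the number of examples can be replaced by a covering number. The result then applies to whole data distributions.

**Corollary 1.** *Let $1\le p<\infty$ and $0<\eta\le1$. Let $X\subseteq\mathbb R^d$ be a union of $N\ge3$ sets of $\ell_p$ diameter at most $\eta\epsilon$. For every classifier $f$, some ensemble of depth $O(\log N(\log\log N+\eta^{-1/2}))$ is $\epsilon$-robust at every $(x,y)\in X\times\{-1,1\}$ at which $f$ is $(1+2\eta)\epsilon$-robust.*

*Proof.* For each set and each label, choose one such point if there is one. Chosen points with opposite labels are more than $(2+4\eta)\epsilon\ge(2+\eta)(1+\eta)\epsilon$ apart. Apply Theorem 1 to them with radius $(1+\eta)\epsilon$, and use the triangle inequality. ∎

## 4. Training $\ell_p$-robust Shallow Ensembles

We now drop the separation assumption. Running time is counted in the real-number model, with unit cost for elementary functions and for sampling standard distributions.

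**Theorem 2.** *Fix $1\le p<\infty$ and $0<\eta\le1$. Given $\epsilon>0$ and any $n\ge3$ examples in $\mathbb R^d\times\{-1,1\}$, a randomized algorithm outputs an ensemble of depth $O_{p,\eta}(\log n\log\log n)$ in time $\exp(\mathrm{polylog}(nd))$. With probability at least $1-1/n$, the ensemble is $\epsilon$-robust at no fewer examples than any classifier is $(1+\eta)\epsilon$-robust.*

*Proof.* First apply adversarial pruning (Yang et al., 2020). Join oppositely labeled examples at distance at most $2(1+\eta)\epsilon$, and delete a minimum vertex cover of this bipartite graph. The examples at which any given classifier fails to be $(1+\eta)\epsilon$-robust form a vertex cover. So it suffices to be $\epsilon$-robust at the remaining examples, and these satisfy the hypothesis of Theorem 1.

We estimate $F$ by sampling. Draw the multisets of Appendix B. Find the optimal selections and test the bad event by exhaustive search, which takes quasi-polynomial time. Then run recursion (8) of Appendix A with each expectation replaced by one sample. For the integral, draw $\sigma$ from the Gamma density that appears there, and return zero if $\sigma>\Lambda$.

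This gives an unbiased estimate of $F$ with the same depth bound. The recursion makes $(nd)^{O(T)}$ calls, and each contributes a term of absolute value at most one. So the running time and the values of the estimate are at most $\exp(\mathrm{polylog}(nd))$.

By (5) and Lemma 2, the margin of $F$ on the balls is at least $e^{-O(L^3)}$. All estimates are constant on the $(nd)^{O(d)}$ cells cut out by the fixed set of splits. By Hoeffding's inequality and a union bound over the cells, the average of $\exp(\mathrm{polylog}(nd))$ estimates has the correct sign on all the balls with probability at least $1-1/n$. ∎

## 5. Conclusion

For fixed $1\le p<\infty$, robustness at any fixed fraction below one of the optimal radius raises the worst-case depth of a tree ensemble by at most a factor $O(\log\log n)$. Requiring a tree-wise certificate can raise it to $\Omega(d)$.

The construction is not practical. Its constants are exponential in $p$, its size is quasi-polynomial, and Theorem 2 concerns training error only. We prove nothing for $0<p<1$ or $p=\infty$. It remains open whether the factor $\log\log n$ can be removed, and whether polylogarithmic depth and polynomial size can be achieved together.

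## A. Proof of Lemma 1

Let $J_0$ be the set of all literals of $z$, so that $\kappa|J_0|\le2W^p$. The *displacement* of a point $x$ for a literal is $\xi=x_j-z_j$ or $\xi=z_j-x_j$, according to the literal's side. The literal is true if $\xi>\tau$ and false if $\xi<\tau$. Call $J\subseteq J_0$ *closed* if, with each literal, it contains those with the same feature and side and smaller $\tau$. Put
$$K_{J,h}(x)=\exp\Big(-h\sum_{b\in J}b(x)\Big).$$
We must approximate $K_{J_0,m\kappa}$.

**Two identities.** For $b\in J$ and $J'=J\setminus\{b\}$,
$$K_{J,h}=K_{J',h}-(1-e^{-h})\,b\,K_{J',h}.\tag{6}$$
Suppose $J'\neq\emptyset$. Let $\Lambda=h|J'|$, and let $\alpha(x)$ be the fraction of $J'$ that is false at $x$. Then $K_{J',h}=e^{-\Lambda}e^{\Lambda\alpha}$. Taylor's theorem gives
$$K_{J',h}=\Gamma+\alpha^M\int_0^\Lambda\frac{\sigma^{M-1}e^{-\sigma}}{(M-1)!}\,K_{J',\,h-\sigma/|J'|}\,d\sigma,\qquad\Gamma=e^{-\Lambda}\sum_{u<M}\frac{(\Lambda\alpha)^u}{u!}.\tag{7}$$
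Here $\alpha^M=\mathbb E\prod_{u=1}^M(1-b_u)$, for independent uniform draws $b_1,\dots,b_M$ from $J'$.

**Construction.** We keep a finitely supported measure $\omega$ on $\mathbb R^d$. Initially it is $\omega_0$, the law of
$$\hat a=z+(1+1/D_s)(a-z),$$
where $s$ is uniform in $\{0,\dots,S\}$ and $a\sim\pi_s$. The *frequency* of a literal is the $\omega$-mass of the points at which it is true.

For closed $J$ we define $P(J,h,\omega,t)$ recursively. If $t=0$, it is $0$. If $t\ge1$ and $|J|\le1$, it is $K_{J,h}$. Otherwise choose, by a fixed rule, a literal $b\in J$ of least frequency such that $J'=J\setminus\{b\}$ is closed. This is possible because raising $\tau$ cannot raise the frequency. Set
$$\begin{aligned}P(J,h,\omega,t)={}&P(J',h,\omega,t)\\&-(1-e^{-h})\,b\,\Big(\Gamma+\mathbb E\Big[\prod_{u=1}^M(1-b_u)\int_0^\Lambda\frac{\sigma^{M-1}e^{-\sigma}}{(M-1)!}\,P\big(J',h-\tfrac{\sigma}{|J'|},\omega',t-1\big)\,d\sigma\Big]\Big),\end{aligned}\tag{8}$$
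where
$$\omega'(a)=\omega(a)\Big(1+\frac{b(a)-\bar b(a)}2\Big),\qquad\bar b=\frac1M\sum_{u=1}^Mb_u .$$
By induction the degree is at most $(M+1)t$. Take $P=P(J_0,m\kappa,\omega_0,T)$.

Since $b$ has least frequency, the total mass of $\omega$ never increases, whatever the draws are. Also,
$$\omega'(a)\ge\omega(a)\,(1+b(a)/2)(1-\bar b(a)/2)\ge\omega(a)\,(3/2)^{b(a)}\,2^{-\bar b(a)}.\tag{9}$$

**The error as a sum over runs.** Fix $x$, and let $\mathrm{err}(J,\omega,t)$ be the supremum of $|P(J,h,\omega,t)-K_{J,h}|$ at $x$ over $0\le h\le\lambda\kappa$. It is at most $1$ when $t=0$, and it is $0$ in the other base case. By (6)–(8),
$$\mathrm{err}(J,\omega,t)\le\mathrm{err}(J',\omega,t)+\lambda\kappa\,b(x)\,\mathbb E\Big[\prod_u(1-b_u(x))\,\mathrm{err}(J',\omega',t-1)\Big].$$

A *run* is a path in this recursion from the start to a base case. At each step the examined literal $b$ is either *skipped* (first term) or *taken*, together with $M$ draws (second term). Call a run *harmful* if it has $T$ takes, all taken literals are true at $x$, and all drawn literals are false at $x$. Unrolling the recursion gives
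$$|P(x)-e^{-m\psi_z(x)}|\le\sum_{\text{harmful runs}}(\lambda\kappa)^T\cdot(\text{product of the probabilities of the draws}).\tag{10}$$

**Doubtful literals.** Put $G_s=D_s^{4p}$. Fix $0\le s\le S$, write $\delta=1/D_s$, and let $\rho$ be the vector with which $\pi_s$ locates $x$. Call a literal

- *$s$-small* if $\tau\le2\rho_j/\delta$;
- *$s$-borderline* if the displacement of $x$ satisfies $(1-2\delta)\tau\le\xi\le\tau$;
- *$s$-doubtful* if it is either of these.

There are at most $2(2D_s^2)^p/\kappa$ small literals.

On each feature, borderline literals occur on one side only. Let $u^*$ be the largest index of one that lies in a closed set $J'$. Every borderline index $u$ satisfies $u\kappa\ge\xi^p\ge(1-2p\delta)u^*\kappa$. So this feature contributes at most $2p\delta u^*+1$ borderline literals to $J'$, and at least $u^*$ literals in all. Hence $J'$ has at most $2p\delta|J'|+d$ borderline literals.

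It follows that if $\kappa|J'|\ge G_s$, a uniform draw from $J'$ is $s$-doubtful with probability at most
$$\frac{2p}{D_s}+\frac{2(2D_s^2)^p+1}{G_s}\le\frac{2p+1}{D_s}\le D_s^{-1/2}.\tag{11}$$

Now let $|a_j-x_j|\le\rho_j$, and consider a literal on feature $j$ that is not small, so that $\rho_j<\delta\tau/2$.

1. If it is true at $x$, the displacement of $\hat a$ exceeds $(1+\delta)(1-\delta/2)\tau\ge\tau$. So it is true at $\hat a$.
2. If it is false at $x$ and not borderline, that displacement is below $(1+\delta)(1-3\delta/2)\tau<\tau$. So it is false at $\hat a$.

**Counting takes.** The *level* of an examined literal $b$ is the largest $s\in\{0,\dots,S\}$ such that $b$ is not $s$-small and $\kappa|J'|\ge G_s$. If there is no such $s$, the level is $-1$. For a run, let $N_s$ be the number of takes of level $s$. Let $H_s$ be the number of $s$-doubtful draws made from sets with $\kappa|J'|\ge G_s$.

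We claim that every harmful run satisfies
$$N_s\le3\big(B_s+\ln(S+1)\big)+2H_s/M\qquad(0\le s\le S).\tag{12}$$
Assume $N_s>0$, and stop the run just after its last take of level $s$ and the accompanying draws. All draws so far came from sets with $\kappa|J'|\ge G_s$. The taken and drawn literals involve at most $L^2$ features. By Definition 2, statements 1 and 2 therefore apply to all of them on a set of points $\hat a$ of initial mass at least $e^{-B_s}/(S+1)$. At each such point, at least $N_s$ taken literals and at most $H_s$ drawn literals are true. By (9),
$$\frac{e^{-B_s}}{S+1}\,(3/2)^{N_s}\,2^{-H_s/M}\le1,$$
which proves (12).

**Summing over runs.** A literal of level $s<S$ is either $(s+1)$-small or is examined when $\kappa|J'|<G_{s+1}$. A run examines each literal at most once, so it examines at most $2G_{s+1}/\kappa$ literals of level $s$. The same bound holds for $s=S$, by the bound on $|J_0|$.

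Generate a random run by taking each examined literal of level $s$ with probability $\kappa T/G_{s+1}^2\le1/2$, and making the draws uniformly. For any run, the probabilities of its skips multiply to at least
$$\exp\Big(-4T\sum_{s\ge-1}1/G_{s+1}\Big)\ge e^{-T}.$$
So the term of a harmful run in (10) is at most its probability times
$$\Big(\frac{e\lambda}T\Big)^T\prod_{s=-1}^SG_{s+1}^{2N_s}\le\Big(\frac{eG_0^2\lambda}T\Big)^TA^{c\ln(S+1)}\prod_{s=0}^SD_s^{cB_s}\prod_{s=0}^SD_s^{H_s/8}.$$
Here we used $G_{s+1}^2=D_s^{320p}$, the bound (12), and the values of $c$ and $M$.

It remains to bound the expectation of the last product. Suppose $s$ is the largest index whose counter $H_s$ a given draw increases. Then that draw multiplies the product by at most $D_s^{1/4}$. By (11), the conditional expectation of the multiplier is at most $1+\sum_sD_s^{-1/4}\le2$. There are at most $MT$ draws, so the expectation is at most $2^{MT}$. The lemma follows with $C_1=eG_0^22^M$. ∎

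## B. Proof of Lemma 2

Call a scale $s\le S$ *large* if $D_s\ge L^{8p+8}$. At every other scale, let $\pi_{l,s}$ be uniform on the examples and put $B_{l,s}=\ln n$. These scales contribute a factor of at most $L^{(16p+16)c\ln n}=n^{O(\ln L)}$ to the product in (2). From now on, $s$ ranges over the large scales only.

Choose an odd $v=O(\ln L)$ with $2L^2(3/4)^{v/2}\le1/2$, and put
$$r=\lceil512cv\rceil,\qquad q=\lceil11r\ln n\rceil,\qquad\beta_s=\tfrac1{16}\ln D_s.$$
Then $q\le L^2$ and $\sum_{s'<s}\beta_{s'}\le\beta_s/39$.

**Random staircases.** Take each dyadic subinterval $[\theta,\theta+t]$ of $[0,W_j]$ with $t=2^{-u}W_j$ and $0\le u\le u_0:=\lceil\log_2(4W)\rceil$. It defines two *staircases*,
$$\varphi(x)=\frac1q\Big\lfloor q\min\Big\{1,\max\Big\{0,\frac{x_j-\theta}t\Big\}\Big\}\Big\rfloor\quad\text{and}\quad1-\varphi,$$
and we give each of them *mass* $t^p$. The multiset $R_s$ contains a Poisson number of copies of each staircase, with mean equal to its mass divided by $\sqrt{D_s}$. All these counts are independent. Their means sum to some $\mu\le2(u_0+1)W^p=n^{O(1)}$.

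**Scores.** For a multiset $C$ of staircases, let $g_C$ be its sum. Let $\gamma_C$ be the distribution that picks $x^l$ with probability proportional to $e^{g_C(x^l)/r}$. Define
$$U_C(x)=g_C(x)-r\ln\sum_{l=1}^ne^{g_C(x^l)/r}-|C|/8 .$$
Then $U_\emptyset=-r\ln n$ and $U_C(x^i)\le-|C|/8$. Adding one staircase changes $U_C(x)$ by at most $9/8$.

Call $\varphi$ *helpful* for $(C,i)$ if $\varphi(x^i)-\mathbb E_{\gamma_C}\varphi\ge1/4$. By Hoeffding's lemma, adding a helpful staircase raises $U_C(x^i)$ by at least $\frac14-\frac1{8r}-\frac18\ge\frac1{16}$.

A *selection* is a tuple $\mathbf C=(C_s)_s$ of multisets $C_s\subseteq R_s$. Write $C_{\ge s}$ and $C_{>s}$ for the multiset sums of the indicated layers, and put
$$\Psi_{\mathbf C}(x)=\sum_s\beta_sU_{C_{\ge s}}(x).$$
Adding or deleting one element of $C_s$ leaves the terms above $s$ unchanged. It changes the terms below $s$ by at most $\beta_s/32$ in total, and it changes $\Psi_{\mathbf C}(x)$ by at most $2\beta_s$.

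Let $\mathbf C^l$ be a selection that maximizes $\Psi_{\mathbf C}(x^l)$, with ties broken by a fixed rule. Deleting its whole layer $s$ cannot improve it, so
$$U_{C^l_{>s}}(x^l)-U_{C^l_{\ge s}}(x^l)\le|C_s^l|/32 .$$
Summing over $s$ gives $-r\ln n+|\mathbf C^l|/8\le|\mathbf C^l|/32$. Hence $|\mathbf C^l|\le q$.

**The bad event.** Let $\rho_j(C,i)$ be the least $\rho\ge0$ for which the events $a_j>x_j^i+\rho$ and $a_j<x_j^i-\rho$ each have probability at most $1/4$ under $a\sim\gamma_C$. The *bad event* is that for some $i$, some $s$ and some selection with $|\mathbf C|\le33q$,
$$\|\rho(C_{\ge s},i)\|_p>D_s-1,\quad\text{but }R_s\setminus C_s\text{ has no staircase helpful for }(C_{\ge s},i).$$

Suppose $\rho_j\ge W_j/W$. By minimality, one of the events $a_j\ge x_j^i+\rho_j$ and $a_j\le x_j^i-\rho_j$ has probability above $1/4$. The corresponding segment of length $\rho_j$ next to $x^i_j$ contains one of our dyadic intervals with $t\ge\rho_j/4$. The staircase on this interval that equals $1$ at $x^i$ is helpful. The features with $\rho_j<W_j/W$ contribute at most $1$ to $\|\rho\|_p^p$. So if $\|\rho\|_p>D_s-1$, the helpful staircases have total mass at least $4^{-p}D_s/2$.

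Fix $i$, $s$ and a tuple of multisets $\mathbf C$. For it to witness the bad event, every Poisson count must be at least the corresponding multiplicity in $\mathbf C$, with equality for the helpful staircases in layer $s$. A Poisson variable of mean $\nu$ is at least $u$ with probability at most $\nu^u/u!$, and it equals $u$ with probability $e^{-\nu}\nu^u/u!$. Summing over tuples by the multinomial theorem gives
$$\Pr[\text{bad}]\le n(S+1)(1+\mu)^{33q}\exp\big(-4^{-p}L^{4p+4}/2\big)\le\tfrac14\exp\Big(-r\ln n\sum_s\beta_s\Big).\tag{13}$$
The last step holds because $L$ is large and all the other exponents are $O(L^3)$.

**Construction.** On the bad event, put $V_l=0$, let $\pi_{l,s}$ be uniform, and put $B_{l,s}=\ln n$. Otherwise put
$$V_l=\exp(\Psi_{\mathbf C^l}),$$
and let $\pi_{l,s}$ be the law of the coordinatewise median of $v$ independent samples from $\gamma_{C^l_{\ge s}}$.

The function $V_l$ is a constant times a product of at most $q$ step functions of one feature each. So it has depth at most $q$. Also $\ln V_l\le q\sum_s\beta_s=O(L^3)$.

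**The priority pays for the locating cost.** Fix $i$, $l$ and $x\in Q$ with $\|x-x^i\|_p\le1$. Let $Z=\exp(\Psi_{\mathbf C^i}(x^i))$. Suppose the bad event does not occur.

For each $s$ separately, start from $C^l_{\ge s}$. Repeatedly add an unused element of $R_s$ that is helpful for the current multiset and $i$, until there is none. Let $m_s$ be the number of additions and $C'$ the final multiset. The score at $x^i$ starts at or above $-2q$ and never exceeds $0$, so $m_s\le32q$. Hence $\|\rho(C',i)\|_p\le D_s-1$.

On any one feature, the median of $v$ samples from $\gamma_{C'}$ is farther than $\rho_j(C',i)$ from $x^i_j$ with probability at most $2(3/4)^{v/2}$. So on any set of at most $L^2$ features, it is within these distances with probability at least $1/2$. Moreover, $\gamma_{C'}\le e^{m_s/r}\gamma_{C^l_{\ge s}}$ pointwise. After adding $|x_j-x_j^i|$ to $\rho_j$, we conclude that $\pi_{l,s}$ locates $x$ at scale $D_s$ with cost
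$$B_{l,s}=1+vm_s/r .$$

Now insert all these additions into $\mathbf C^l$, one layer at a time, in increasing order of $s$. When layer $s$ is treated, the higher layers are still unchanged. So term $s$ of $\Psi(x^i)$ gains at least $\beta_sm_s/16$, and the lower terms lose at most $\beta_sm_s/32$. Since $\mathbf C^i$ is optimal at $x^i$,
$$\ln Z\ge\Psi_{\mathbf C^l}(x^i)+\sum_s\beta_sm_s/32.$$
As $r\ge512cv$, this gives
$$V_l(x^i)\prod_sD_s^{cB_{l,s}}\le A^cZ.\tag{14}$$

**The effect of the perturbation.** Call a staircase *unstable* if $|\varphi(x)-\varphi(x^i)|>1/q$. Put $e_j=|x_j-x_j^i|$. An unstable staircase has $t<qe_j$, and its interval is one of at most $e_j/t+2$ of that length. So the unstable staircases have total mass at most
$$6(u_0+1)\sum_j(qe_j)^p\le L^{2p+2}\le D_s^{1/4}.$$
The number $N_s$ of unstable elements of $R_s$ is therefore Poisson with mean at most $D_s^{-1/4}$. Let $Y=\exp(2\sum_s\beta_sN_s)=\prod_sD_s^{N_s/8}$. Then
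$$\mathbb E\,Y^2\le e^{S+1}\le A,\qquad\Pr[Y=1]\ge1/2 .$$
Since $|\mathbf C^l|\le q$, we have for every $l$
$$|\Psi_{\mathbf C^l}(x)-\Psi_{\mathbf C^l}(x^i)|\le\sum_s\beta_s\Big(1+\sum_{s'\ge s}N_{s'}\Big)\le\ln(AY).\tag{15}$$

Let $Z^\circ$ be the maximum of $\exp(\Psi_{\mathbf C}(x^i))$ over selections with no unstable element. It is independent of $Y$. Deleting the unstable elements of $\mathbf C^i$ shows that $Z^\circ\le Z\le Z^\circ Y$. By (14) and (15),
$$\mathbb E\Big[V_l(x)\prod_sD_s^{cB_{l,s}}\Big]\le A^{c+1}\,\mathbb E[Z^\circ Y^2]\le A^{c+2}\,\mathbb E\,Z^\circ .\tag{16}$$

All scores at $x^i$ are nonpositive and the empty selection is allowed. So $\exp(-r\ln n\sum_s\beta_s)\le Z^\circ\le1$. Restricting to the event $Y=1$ and using (13) and (15), we get
$$\mathbb E\,V_i(x)\ge\frac1A\Big(\frac{\mathbb E\,Z^\circ}2-\Pr[\text{bad}]\Big)\ge\frac{\mathbb E\,Z^\circ}{4A}\ge e^{-O(L^3)}.$$

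Thus the left side of (16) is at most $4A^{c+3}\,\mathbb E\,V_i(x)=n^{O(1)}\,\mathbb E\,V_i(x)$. Dropping the product gives the first inequality in (2). Restoring the scales that are not large gives the second. ∎
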